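# Finding *k* Best Policies That Behave Differently

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ best policies of a Markov decision process can be near-copies of one another. We study a ranking in which each new policy must be at distance at least $\delta$ from the earlier ones, where distance is the total variation between distributions of runs. We consider deterministic stationary policies of an explicitly given stochastic shortest path problem, with input length $N$. Given $k$ policies, our randomized algorithms find a policy at distance at least $\delta/\alpha$ from them that costs no more than the best policy at distance at least $\delta$. For every integer $r\ge1$ we obtain $\alpha=O(k^{1/r})$ in time $(kN/\delta)^{O(r)}$. In particular, quasi-polynomial time gives an absolute constant, whatever the horizon and the cycles. In time polynomial in $N$ and $k$ we obtain $\alpha=O(\log^2k)$ for acyclic problems and $\alpha=O(\log k/(1-\gamma))$ for discount factor $\gamma$. Unless NP = RP, polynomial time cannot bring $\alpha$ arbitrarily close to 1.

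## 1 Introduction

Markov decision processes (MDPs) [1] are the standard model of planning under uncertainty. A model seldom captures everything that matters to its user, so a planner is often asked for several good policies. The user then chooses among them on grounds, such as safety, that the cost function omitted.

With this motivation, Dai and Goldsmith [2] studied the *k best policies* problem. They showed that each policy in their ranking, after the first, is a one-state change of an earlier one, and derived a polynomial-time algorithm. Their experiments also expose a difficulty. In every benchmark, each of the best hundred policies differed from the optimum on fewer than twenty states. Indeed, $j$ unimportant choices at rarely visited states can fill the first $2^j$ places of a ranking without offering the user a real alternative.

In this paper we rank policies that behave differently. The distance between two policies is the probability that a run reaches a state where they disagree. Policies within distance $\delta$ give every event the same probability up to $\delta$, including events that the modeler never thought about. We ask for the best policy at distance at least $\delta$ from all those already listed. In a deterministic MDP this is the $k$ shortest simple paths problem of Yen [3] and Lawler [4].

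The closest earlier work does not give a guarantee of this kind, as far as we know. The journal version of [2] adds an approximate algorithm that skips less useful policies [5]. Nielsen and Kristensen [6] rank finite-horizon policies with no requirement on distance. Ghasemi et al. [7] optimize a combination of reward and diversity over randomized policies, and prove convergence to a stationary point. Related objectives are used in reinforcement learning [8,9]. Milani Fard and Pineau [10] compute sets of actions that are jointly near-optimal. Shihab et al. [11] use covers of the near-optimal occupancy measures for auditing, and leave their construction aside. In combinatorial optimization there are approximation algorithms for the *sum* of pairwise distances [12,13], and parameterized algorithms for the minimum distance [14]. A recent survey [15] names approximation and coverage among the open directions for near-optimal solutions.

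Our algorithms give up nothing in cost and lose only a factor in distance. They rest on a dichotomy. Differences at frequently visited states can be found by enumeration. Differences spread over many rarely visited states need not be found at all, because their existence lets us generate a random policy that is no more expensive and is far from the whole list. Proving this in the presence of cycles is the main step, since changes that are harmless separately can together trap the agent.

## 2 Background

### 2.1 Markov Decision Processes

An MDP $M$ has a set $\mathcal S$ of $n$ states, a finite action set $\mathcal A$, rational transition probabilities $T_a(s'|s)$ and costs $C(s,a)$, a set of goal states, and a non-goal initial state $s_0$. Each non-goal state has its own applicable actions. A *run* is the sequence of states and actions up to the first goal.

A choice of one action per state is *proper* if it reaches a goal with probability 1 from every state. We make the usual stochastic shortest path assumptions [16]: a proper choice exists, and every improper choice has infinite expected cost from some state. A *policy* is a proper choice. Its expected cost from $s$ is $V_\pi(s)$, and $V(\pi)=V_\pi(s_0)$.

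We call $M$ *acyclic* if its non-goal states can be ordered so that all transitions go forward. Finite-horizon problems are acyclic once time is part of the state. We say that $M$ has *horizon $H$* if every policy takes at most $H$ expected steps from every state. It is *$\gamma$-discounted* if every step ends the run with probability at least $1-\gamma$. It then has horizon $1/(1-\gamma)$.

For sets of states $X$ and $Z$, let $P_\pi[X]$ be the probability that a run of $\pi$ from $s_0$ visits $X$. Let $P_\pi[X;Z]$ be the probability that it visits $X$ and never visits $Z$. We write $u$ for $\{u\}$.

### 2.2 Dynamic Programming

A *restriction* $\sigma$ allows a subset of the actions at each state. It *fixes* a state by allowing just one. It is *feasible* if it allows some policy. In polynomial time we can test feasibility and find a policy $\rho_\sigma$ of $\sigma$ that is optimal from all states. We call this a *planner call*. The value function $V_\sigma$ of $\rho_\sigma$ satisfies the Bellman equations [16]. Hence the *gap*

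$$g_\sigma(s,a)=C(s,a)+\sum_{s'}T_a(s'|s)V_\sigma(s')-V_\sigma(s)$$

is nonnegative for allowed actions, and zero for $a=\rho_\sigma(s)$.

The *regret* of a policy $\pi$ of $\sigma$ is $R^\sigma_\pi=V_\pi-V_\sigma$. The *price* $w_\sigma(u)$ of a state is the least $R^\sigma_\pi(u)$ over policies of $\sigma$ with $\pi(u)\ne\rho_\sigma(u)$, or $\infty$ if there are none. One planner call computes it.

**Lemma 1.** *Let $\sigma$ be feasible.*

*(a) Consider a strategy, possibly with memory, that uses allowed actions and reaches a goal in finite expected time. Its expected cost from $s$ is $V_\sigma(s)$ plus its expected sum of gaps.*

*(b) For a policy $\pi$ of $\sigma$ and $y>0$, we have $P_\pi[\{s:R^\sigma_\pi(s)\ge y\}]\le R^\sigma_\pi(s_0)/y$.*

*(c) Let $\pi$ choose allowed actions, and let $f\ge0$ satisfy $g_\sigma(s,\pi(s))+\sum_{s'}T_{\pi(s)}(s'|s)f(s')\le f(s)$ at all non-goal states. Then $\pi$ is proper and $R^\sigma_\pi\le f$.*

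*Proof.* In (a) the terms $V_\sigma$ telescope. By (a), regret is a nonnegative supermartingale along a run, and (b) is the maximal inequality. In (c), iteration bounds the expected sum of gaps by $f$. The expected costs are therefore bounded above, so $\pi$ is proper and (a) applies. ∎

## 3 *k* Best Separated Policies Problem

We first define the distance and the problem, and then state our results.

**Definition 1.** *Let $D(\pi,\pi')$ be the set of states on which $\pi$ and $\pi'$ differ. Their distance is $d(\pi,\pi')=P_\pi[D(\pi,\pi')]$. For a list $L$ of policies, $d(\pi,L)=\min_{\pi'\in L}d(\pi,\pi')$.*

A run that avoids $D(\pi,\pi')$ has the same probability under both policies. Any other run is impossible under at least one of them. So $d$ is the total variation distance between their distributions of runs. In particular, it is symmetric and satisfies the triangle inequality. It can be computed by solving a linear system.

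**Definition 2.** *An instance consists of $M$, a rational $\delta\in(0,1]$, and a nonempty list $L$ of at most $k$ policies. Let*

$$\mathrm{OPT}=\min\{V(\pi):d(\pi,L)\ge\delta\},$$

*which is $\infty$ if no policy qualifies. An algorithm has* loss $\alpha$ *if it always either reports failure or returns a policy $\pi$ with $d(\pi,L)\ge\delta/\alpha$, and if, whenever $\mathrm{OPT}<\infty$, it returns one with $V(\pi)\le\mathrm{OPT}$ with probability at least $1/2$.*

We assume $k,|\mathcal A|\ge2$. We write $N$ for the bit length of $M$ and the numerical parameters. Running times are expected times, and all hidden constants are absolute.

**Theorem 1.** *For every integer $r\ge1$, there is an algorithm for arbitrary $M$ with loss $O(k^{1/r})$ and running time $(kN/\delta)^{O(r)}$. In particular, loss $O(1)$ is achievable in time $(kN/\delta)^{O(\log k)}$. If $M$ is $\gamma$-discounted, loss $O(1)$ is also achievable in time*

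$$k^{O(\log|\mathcal A|/((1-\gamma)\delta))}\,N^{O(1)}.$$

The last bound is polynomial when $\gamma$, $\delta$ and $|\mathcal A|$ are fixed. The next theorem gives polynomial time with no parameter fixed.

**Theorem 2.** *There are algorithms with running time polynomial in $N$ and $k$ that have loss $O(\log^2k)$ if $M$ is acyclic, and loss $O(H\log k)$ if $M$ has a given horizon $H$.*

Some loss is unavoidable.

**Theorem 3.** *There is an $\varepsilon_0>0$ such that, unless NP = RP, no polynomial-time algorithm has loss $1+\varepsilon_0$. This holds even for $|L|=1$, $|\mathcal A|=2$, $\gamma=1/2$ and $\delta\ge1/8$.*

To build a ranking, start with an optimal policy $\pi_1$. Run an algorithm of loss $\alpha$ on the current list $\lceil\log_2(k/\varepsilon)\rceil$ times, and append the cheapest policy returned. Continue until there are $k$ policies or all repetitions fail.

**Corollary 1.** *The resulting policies $\pi_1,\dots,\pi_{k'}$ are pairwise at distance at least $\delta/\alpha$. With probability at least $1-\varepsilon$, both of the following hold.*

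*(a) Let $\varphi_1,\dots,\varphi_j$, with $j\le k$, be any policies at pairwise distance at least $2\delta$, in order of increasing cost. Then $k'\ge j$, and $V(\pi_i)\le V(\varphi_i)$ for every $i\le j$.*

*(b) For every policy $\pi$, either some $\pi_i$ has $d(\pi,\pi_i)<\delta$ and $V(\pi_i)\le V(\pi)$, or $k'=k$ and every listed policy costs at most $V(\pi)$.*

*Proof.* With probability at least $1-\varepsilon$, every round with finite OPT appends a policy of cost at most OPT. For (a), each of $\pi_1,\dots,\pi_{i-1}$ is at distance less than $\delta$ from at most one $\varphi$. So one of $\varphi_1,\dots,\varphi_i$ qualifies in round $i$. For (b), let $i$ be least with $d(\pi,\pi_i)<\delta$. Then $i=1$ or $\pi$ qualifies in round $i$. If there is no such $i$, then $\pi$ qualifies in every round. ∎

Part (a) says that the list is as good as every well-separated list, at every rank. Part (b) is what a user with unmodeled criteria needs. Any policy cheaper than the most expensive listed one has a listed substitute that costs no more and changes the probability of every event by less than $\delta$.

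Theorems 1 and 2 are proved in Section 4. The lemmas used there, and Theorem 3, are proved in the Appendix.

## 4 Algorithms

Throughout, $\ell=\lceil\ln(20k)\rceil$, so that $ke^{-\ell}\le1/20$. When OPT is finite, $\pi^\circ$ denotes a policy attaining it, called the *target*.

Both algorithms use a procedure SCATTER. It applies when the optimum of a restriction often meets states that are individually rare and cheap to change.

**Lemma 2.** *There is a randomized polynomial-time procedure $\mathrm{SCATTER}(\sigma,Z,\eta)$ with the following property. Let $\sigma$ be feasible, $\rho=\rho_\sigma$, $\eta>0$ and $P_\rho[Z]\le\eta/64$. Put*

$$U=\{u:\ P_\rho[u;Z]<\eta/(2^{17}\ell)\}.$$

*Suppose that, for some finite $w$,*

$$P_\rho[\{u\in U:w_\sigma(u)\le w\};Z]\ge\eta.$$

*Then, for any fixed list $L$ of at most $k$ policies, with probability at least $3/4$ the procedure returns a policy $\rho'$ with*

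$$V(\rho')\le V(\rho)+w\eta/8\qquad\text{and}\qquad d(\rho',L)\ge\eta/2^{16}.$$

### 4.1 Arbitrary MDPs

A *probe* is a random decision tree. Each internal node is labeled with a state and has one outgoing edge for each applicable action. A policy selects a path from the root to a leaf. We require that, for every policy, the labels on its path be distributed as the non-goal states of one of its runs, in order of first visit. Probes are a variant of the trajectory trees of Kearns, Mansour and Ng [17].

To draw a probe, label the root $s_0$. The path through an edge $(s,a)$ assigns actions to the states on it. Follow those actions from $s$, and label the node below the edge with the first unassigned state reached. The node is a leaf if this state is a goal or if there is none. The required distribution is the solution of a linear system, so long runs need not be simulated. The strong Markov property gives the requirement above.

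An edge is *exposed* if it leaves a node on the path of some member of $L$. A probe has at most $kn|\mathcal A|$ exposed edges, and we generate only those.

For an integer $1\le r\le\ell$, set

$$m=\lceil8\ell/\delta\rceil,\qquad \eta=\frac{r}{9m\,3^{\lceil\ell/r\rceil}},\qquad h=\frac{\eta}{2^{17}\ell},\qquad\theta=rh.$$

Algorithm 1 tries all restrictions that follow one listed policy in all but $2r$ of an initial sequence of probes.

**Algorithm 1.** PROBE

```
1: Input: M, L, δ, r
2: draw m independent probes; P ← empty set
3: for each π in L, each i ≤ m, each I ⊆ {1,...,i} with |I| = 2r,
   and each choice of one exposed edge in every probe of I do
4:     σ ← fix the actions from the root through each chosen edge,
           and those on π's paths in the other probes among 1,...,i
5:     if σ is consistent and feasible then
6:         add ρ_σ to P
7:         for each π' in L, add SCATTER(σ, D(ρ_σ, π'), η) to P
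8: return the cheapest policy in P at distance ≥ θ from L, if any
```

*Proof (Theorem 1).* Write $L=\{\pi_1,\pi_2,\dots\}$. Probe $i$ *splits* $j$ if the paths of $\pi_j$ and $\pi^\circ$ in it differ. This has probability $d(\pi_j,\pi^\circ)\ge\delta$. The state where the paths part is distributed as the first state of $D(\pi_j,\pi^\circ)$ on a run of $\pi_j$.

Let $F_j^i$ be the set of these parting states in probes $1,\dots,i$. A split of $j$ by probe $i$ at state $u$ is *light* if $P_{\pi_j}[u;F_j^{i-1}]<h$, and *heavy* otherwise. Let $\beta_j^i$ be the probability that probe $i$ gives a light split of $j$, conditional on the earlier probes.

With probability at least $9/10$, the following hold for all $j$:

1. At least $2r$ probes split $j$.
2. Fewer than $r$ probes $i$ give a light split of $j$ while $\beta_j^i<3\eta$.

Indeed, the expected number of splits of $j$ is at least $8\ell$. By the Chernoff bound, the first statement fails for $j$ with probability at most $e^{-\ell}$. By successive conditioning, the second fails with probability at most

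$$\binom mr(3\eta)^r\le(9m\eta/r)^r\le e^{-\ell}.$$

Assume both statements.

*The target lies in one of the restrictions.* Let $i$ be least such that every $j$ is split at least $2r$ times by the first $i$ probes. Some $j^*$ is split exactly $2r$ times. In each of those $2r$ probes, choose the last exposed edge on the target's path. In the other probes up to $i$, the target's path is that of $\pi_{j^*}$. The resulting $\sigma$ is tried by the algorithm, and it allows $\pi^\circ$.

The target's edge at any parting state is exposed. Therefore $\sigma$ fixes every state of every $F_j^i$ to the target's action.

Let $\rho=\rho_\sigma$ and $\Delta=V(\pi^\circ)-V(\rho)\ge0$. If $d(\rho,L)\ge\theta$, we are done. Otherwise choose $j$ with $d(\rho,\pi_j)<\theta$, and let $Z=D(\rho,\pi_j)$. Then $F_j^i\subseteq Z$ and $P_\rho[Z]<\theta\le\eta/2^{17}$.

*SCATTER succeeds.* Each heavy split increases $P_{\pi_j}[F_j^{\,\cdot}]$ by at least $h$. Since $P_{\pi_j}[Z]<rh$, fewer than $r$ of the first $i$ probes give heavy splits of $j$. So more than $r$ give light splits, and by the second statement $\beta_j^{i'}\ge3\eta$ for some $i'\le i$.

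Every state counted in $\beta_j^{i'}$ belongs to the set $U$ of Lemma 2, because

$$P_\rho[u;Z]=P_{\pi_j}[u;Z]\le P_{\pi_j}[u;F_j^{i'-1}]<h.$$

Thus, with probability at least $3\eta$, a run of $\pi_j$ first meets $D(\pi_j,\pi^\circ)$ at a state $u\in U$. Discard the runs that visit $Z$, which have probability less than $\eta$. Put $w=\Delta/\eta$, and also discard the runs with $R^\sigma_{\pi^\circ}(u)>w$. These agree with runs of $\pi^\circ$ until $u$, so by Lemma 1(b) they have probability at most $\eta$, and zero if $\Delta=0$.

The remaining runs have probability at least $\eta$ under both $\pi_j$ and $\rho$. On each of them $\pi^\circ(u)\ne\pi_j(u)=\rho(u)$, so $w_\sigma(u)\le w$. By Lemma 2, with probability at least $3/4$ line 7 finds a policy at distance at least $\theta$ from $L$ with cost at most $V(\rho)+\Delta/8\le\mathrm{OPT}$.

*Loss and time.* Since $m\le9\ell/\delta$,

$$\delta/\theta\le2^{25}(\ell/r)^2\,3^{\ell/r}\le2^{25}e^{2\ell/r}.$$

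This is $O(k^{2/r})$, and it is $O(1)$ for $r=\ell$. There are at most $km(mkn|\mathcal A|)^{2r}$ restrictions, each handled in polynomial time. Running the algorithm with parameter $\min(2r,\ell)$ gives the stated tradeoff.

*Discounted MDPs.* Take $r=\ell$. For each probe, first draw a common stopping time $\tau$, geometric with mean $1/(1-\gamma)$. Simulate each branch step by step with the transition probabilities conditioned on not stopping, and end it at step $\tau$ at the latest. This is a probe with fewer than $(|\mathcal A|+1)^\tau$ edges.

Report failure if the stopping times sum to more than $20m/(1-\gamma)$, which has probability at most $1/20$. Otherwise there are at most $km(|\mathcal A|+1)^{20m/(1-\gamma)}$ restrictions. The success probability is still at least $0.85\cdot3/4>1/2$. ∎

### 4.2 Polynomial Time

The second algorithm partitions the policies as in Lawler's method [4], but branches only at states that are sure to be visited often.

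Suppose that $\sigma$ fixes some non-goal states and leaves the others *free*. The *frontier mass* $\mu_\sigma(s)$ is the probability that $s$ is the first free state of a run. It is the same for all policies of $\sigma$. Write $|\mu_\sigma|$ for the total frontier mass. Any two policies of $\sigma$ are within distance $|\mu_\sigma|$.

We work with a cost threshold $t$. The *slack* of $\sigma$ is $\Delta_\sigma=t-V(\rho_\sigma)$. Let $B_\sigma$ be the least integer power of 4 that is at least $\Delta_\sigma$, with $B_\sigma=0$ if $\Delta_\sigma=0$. Put

$$W_\sigma=40B_\sigma/\delta\le160\Delta_\sigma/\delta.$$

For horizon $H$, set $\eta=\delta/20$ and $h=\eta/(2^{18}H\ell)$. For acyclic $M$, set $b=5\ell$ and $h=\delta/(3200b^2)$.

**Algorithm 2.** FRONTIER

```
1: Input: M, L, δ, t
2: search depth first from the restriction that fixes nothing,
   discarding any σ that is infeasible or has negative slack,
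   and stopping after |L|+1 leaves; at a node σ:
3:     if a free state s has μ_σ(s) ≥ h then
4:         create one child for each action at s, fixing s to it
5:     else if a free state s has w_σ(s) > W_σ then
6:         create a single child, fixing s to ρ_σ(s)
7:     else σ is a leaf
8: for each leaf σ, take ρ_σ and one random policy as candidates
   (SCATTER(σ, ∅, η) for horizon H; Lemma 4 for acyclic M)
9: return a candidate of cost ≤ t at distance ≥ h/6 from L, if any
```

Line 6 may exclude the target. The next lemma repairs this. It makes the regret uniformly small, and it pays for any movement with a saving in cost.

**Lemma 3.** *Let $\pi$ be a policy of $\sigma$ with $R^\sigma_\pi(s_0)\le B$, and let $\varepsilon>0$. There is a policy $\pi'$ of $\sigma$ such that $R^\sigma_{\pi'}\le5B/\varepsilon$ at every state and*

$$V(\pi)-V(\pi')\ge B\,\big(d(\pi,\pi')/\varepsilon\big)^2.$$

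*If $B=0$, we may also take $d(\pi,\pi')=0$.*

For acyclic MDPs, the following lemma replaces SCATTER.

**Lemma 4.** *Let $M$ be acyclic, $b=5\ell$, and $|\mu_\sigma|\ge2hb$. Suppose that every free state has $\mu_\sigma(s)<h$ and $w_\sigma(s)\le w$. In polynomial time we can sample a policy $\rho'$ that, with probability at least $3/4$, satisfies $V(\rho')\le V(\rho_\sigma)+20hb^2w$ and $d(\rho',L)\ge h/6$.*

*Proof (Theorem 2).* We show that FRONTIER succeeds with probability at least $3/4$ whenever $t\ge\mathrm{OPT}$.

Policies in different leaves disagree at a branching state that both visit with probability at least $h$. If there are $|L|+1$ leaves, their optima are therefore pairwise at distance at least $h$, and one of them is at distance at least $h/2$ from $L$. So assume that the whole tree is searched.

*Some leaf contains a policy near the target.* Start at the root with $\pi^\circ$, and apply Lemma 3 with $B=B_\sigma$ and $\varepsilon=\delta/8$. Descend to the child that allows the current policy. Apply the lemma again whenever $B_\sigma$ decreases.

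Further restriction can only increase $V_\sigma$. So at every node the current policy has cost at most $t$, and regret at most $W_\sigma$ at all states. It therefore agrees with $\rho_\sigma$ at every state of price above $W_\sigma$, and survives line 6. The descent ends at a leaf $\sigma$ with a policy $\tilde\pi$.

Let the applications of the lemma use $B_1>\dots>B_q$, and let them save $G_1,\dots,G_q$ in cost. Then

$$\sum_iG_i\le t-V(\tilde\pi)\le\Delta_\sigma\le B_q.$$

If $B_q=0$, every application moves the policy by distance zero. Otherwise application $i$ moves it by at most $\varepsilon\sqrt{B_q/B_i}\le\varepsilon2^{i-q}$. Hence $d(\tilde\pi,\pi^\circ)\le2\varepsilon=\delta/4$.

*That leaf yields a candidate.* If $|\mu_\sigma|\le\delta/2$, then $d(\rho_\sigma,L)\ge\delta-\delta/4-\delta/2=\delta/4$, and we are done. Suppose that $|\mu_\sigma|>\delta/2$.

If $M$ is acyclic, Lemma 4 applies with $w=W_\sigma$. The extra cost is at most $20hb^2W_\sigma\le\Delta_\sigma$.

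If $M$ has horizon $H$, then $\sum_{s\text{ free}}P_{\rho_\sigma}[s]\le H|\mu_\sigma|$. So at least half of the frontier mass lies on states with

$$P_{\rho_\sigma}[s]\le2H\mu_\sigma(s)<\eta/(2^{17}\ell).$$

These states have price at most $W_\sigma$, and their set is visited with probability more than $\delta/4\ge\eta$. Lemma 2 applies with $Z=\emptyset$. The extra cost is at most $W_\sigma\eta/8\le\Delta_\sigma$, and the distance from $L$ is at least $\eta/2^{16}\ge h/6$.

*Time.* Every retained internal node has a retained child, namely the one that allows $\rho_\sigma$. The depth is at most $n$. The search thus retains $O(kn)$ nodes and makes $O(kn(n+|\mathcal A|))$ planner calls.

*Removing the threshold.* Policy values are rationals of bit length $N^{O(1)}$. Bisect on $t$, starting from a range that contains all of them, until the interval is shorter than the least possible difference between two distinct values. Repeat each call $O(\log N)$ times, so that with probability at least $1/2$ every tested $t\ge\mathrm{OPT}$ succeeds. The cheapest policy found then costs at most OPT. The loss is $6\delta/h$, as claimed. ∎

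## 5 Conclusions

We have obtained three results on ranking policies that behave differently. First, for every stochastic shortest path problem, a next policy can be found with no loss in cost and a constant loss in distance in quasi-polynomial time. Second, polynomial time suffices for a polylogarithmic loss in acyclic MDPs, and for a loss of $O(H\log k)$ at horizon $H$. Third, some constant loss is necessary in polynomial time unless NP = RP. The resulting lists represent every policy cheaper than their most expensive member, simultaneously for all events.

We do not know whether constant loss is possible in polynomial time for all stochastic shortest path problems. Our constants are large and unoptimized, and we report no experiments. Our distance also treats two runs as different as soon as one action differs. Distances that weigh the size of a difference are outside these results.

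## References

1. Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)
2. Dai, P., Goldsmith, J.: Finding best k policies. In: Algorithmic Decision Theory (2009)
3. Yen, J.Y.: Finding the K shortest loopless paths in a network. Management Science 17, 712–716 (1971)
4. Lawler, E.L.: A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. Management Science 18, 401–405 (1972)
5. Dai, P., Goldsmith, J.: Ranking policies in discrete Markov decision processes. Annals of Mathematics and Artificial Intelligence 59 (2010)
6. Nielsen, L.R., Kristensen, A.R.: Finding the K best policies in a finite-horizon Markov decision process. European Journal of Operational Research 175(2), 1164–1179 (2006)
7. Ghasemi, M., Scope Crafts, E., Zhao, B., Topcu, U.: Multiple plans are better than one: Diverse stochastic planning. arXiv:2012.15485 (2021)
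8. Masood, M.A., Doshi-Velez, F.: Diversity-inducing policy gradient: Using maximum mean discrepancy to find a set of diverse policies. arXiv:1906.00088 (2019)
9. Zahavy, T., et al.: Discovering policies with DOMiNO: Diversity optimization maintaining near optimality. arXiv:2205.13521 (2022)
10. Milani Fard, M., Pineau, J.: MDPs with non-deterministic policies. In: NIPS (2008)
11. Shihab, I.F., Akter, S., Sharma, A.: Auditing near-optimal policies can be exponentially hard: Conditional query lower bounds via occupancy Rashomon capacity. arXiv:2606.00414 (2026)
12. Gao, J., Goswami, M., Karthik C.S., Tsai, M.-T., Tsai, S.-Y., Yang, H.-T.: Obtaining approximately optimal and diverse solutions via dispersion. arXiv:2202.10028 (2022)
13. Hanaka, T., et al.: Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940 (2022)
14. Fomin, F.V., Golovach, P.A., Panolan, F., Philip, G., Saurabh, S.: Diverse collections in matroids and graphs. In: STACS (2021)
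15. Engelhardt, F., Büsing, C.: Diversity of solutions in mathematical optimisation. arXiv:2612.05578 (2026)
16. Bertsekas, D.P., Tsitsiklis, J.N.: An analysis of stochastic shortest path problems. Mathematics of Operations Research 16(3), 580–595 (1991)
17. Kearns, M., Mansour, Y., Ng, A.Y.: Approximate planning in large POMDPs via reusable trajectories. In: NIPS (1999)
18. Chvátal, V., Lovász, L.: Every directed graph has a semi-kernel. In: Hypergraph Seminar, Lecture Notes in Mathematics 411, p. 175 (1974)
19. Vondrák, J.: A note on concentration of submodular functions. arXiv:1005.2791 (2010)
20. Benjamini, I., Pemantle, R., Peres, Y.: Martin capacity for Markov chains. Annals of Probability 23, 1332–1346 (1995)
21. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. Theoretical Computer Science 237, 123–134 (2000)

## Appendix

The proof of Lemma 2 uses two known results.

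- **Semikernels [18].** Every finite loopless digraph has a set $Q$ of vertices, with no arc between two of them, such that every other vertex has a directed path of length at most two into $Q$. To find one, remove a vertex $v$ and its in-neighbors, recurse, and add $v$ unless it has an arc into the set found.
- **Lower tails [19].** Let $f$ be a nonnegative monotone submodular set function whose marginal values are at most $h$. If $F$ contains each element independently, then $\Pr[f(F)\le\frac12\mathbb Ef(F)]\le\exp(-\mathbb Ef(F)/(8h))$.

We sample states according to their last-exit probabilities. This choice, and the second-moment estimate below, come from the potential theory of Markov chains (see, e.g., [20]).

*Proof (Lemma 2).* Put $c=2^{-10}$ and $h=\eta/(2^{17}\ell)$. Let $p_s(X)$ be the probability that a run of $\rho$ from $s$ visits $X$, counting $s$ itself.

*Step 1: selecting states.* Sort the states of $U$ that have finite price by increasing price. Let $X$ be the shortest prefix with $P_\rho[X;Z]\ge\eta$. If there is none, return nothing. Under the hypotheses, $X$ exists and all its states have price at most $w$. Moreover,

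$$\eta\le P_\rho[X]\le\eta+h+\eta/64\le2\eta.$$

For $u\in X$, let $\Gamma(u)=\{s:p_s(u)\ge1/2\}$. For distinct $u,v\in X$, draw an arc $v\to u$ if $v\in\Gamma(u)$. Let $Q$ be a semikernel of this digraph. Then

$$Q\cap\Gamma(u)=\{u\}\quad\text{for }u\in Q.\tag{1}$$

Also $p_v(Q)\ge1/4$ for every $v\in X$. Hence $p=P_\rho[Q]$ lies in $[\eta/4,2\eta]$.

For $u\in Q$, let $q(u)$ be the probability that $u$ is the last state of $Q$ visited by a run of $\rho$ from $u$. Decomposing runs by the last state of $Q$ that they visit gives

$$\sum_{u\in Q}p_s(u)q(u)=p_s(Q)\le1\quad\text{for every }s.\tag{2}$$

*Step 2: the random policy.* Form $F$ by including each $u\in Q$ independently with probability $cq(u)$.

Let $\rho^u$ be a policy attaining the price of $u$. Let $\nu_u$ be the distribution of the first state outside $\Gamma(u)$ on a run of $\rho^u$ from $u$. Such a state is reached because goals lie outside $\Gamma(u)$. Call $u\in F$ *blocked* if

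$$\sum_s\nu_u(s)\,p_s(F\setminus\{u\})>1/4.$$

By (2), the left side has expectation at most $c$, even given $u\in F$. So a member of $F$ is blocked with probability at most $4c$.

Let $F'$ consist of the unblocked members of $F$, and put $Y=\bigcup_{u\in F'}\Gamma(u)$. Obtain $\sigma'$ from $\sigma$ by fixing every non-goal state outside $Y$ to its action under $\rho$, and forbidding $\rho(u)$ at every $u\in F'$. The procedure returns $\rho'=\rho_{\sigma'}$. All these steps take polynomial time.

*Step 3: feasibility and cost.* Consider the following strategy with finite memory. Follow $\rho$ until reaching some $u\in F'$. Then make an *excursion*: follow $\rho^u$ until leaving $\Gamma(u)$. Then resume following $\rho$, and repeat. By (1), this strategy uses only actions allowed by $\sigma'$.

After an excursion from $u$, another one occurs with probability at most

$$\sum_s\nu_u(s)\big(p_s(u)+p_s(F\setminus\{u\})\big)\le\tfrac12+\tfrac14.$$

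So the strategy reaches a goal from every state almost surely, and hence in finite expected time. In particular, every state has a path of allowed transitions to a goal, and $\sigma'$ is feasible.

From $s_0$, the expected number of excursions is at most $4P_\rho[F']$. Each contributes at most $w$ to the expected sum of the gaps $g_\sigma$, and the other steps contribute zero. Lemma 1(a), applied to $\sigma'$ and to $\sigma$, gives the first inequality in

$$V(\rho')\le V(\rho)+4wP_\rho[F'],\qquad d(\rho,\rho')\le P_\rho[Y]\le2P_\rho[F'].\tag{3}$$

The last inequality holds because $p_s(F')\ge1/2$ for $s\in Y$.

By (2), $\sum_{u\in F}P_\rho[u]$ has expectation $cp$. Its part over blocked states has expectation at most $4c^2p$. By Markov's inequality, with probability at least $4/5$,

$$P_\rho[F']\le10cp\qquad\text{and}\qquad\sum_{u\in F\setminus F'}P_\rho[u]\le40c^2p\le cp/16.\tag{4}$$

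In that case (3) gives $V(\rho')\le V(\rho)+80cw\eta\le V(\rho)+w\eta/8$, and $d(\rho,\rho')\le20cp\le p/32$.

*Step 4: distance from $L$.* Fix $\pi\in L$. If $d(\rho,\pi)\ge p/16$, then (4) already implies $d(\rho',\pi)\ge p/32\ge\eta/128$.

Otherwise let $E=Z\cup D(\rho,\pi)$, so that $P_\rho[E]\le p/8$. The function $f(F)=P_\rho[F;E]$ on subsets of $Q$ is a coverage function, hence monotone and submodular. Its marginal values are at most $h$, since $Q\subseteq U$.

For a run of $\rho$, let $\xi$ be the sum of $q(u)$ over the distinct states $u\in Q$ that it visits. By (2), $\mathbb E\xi=p$. Ordering each pair of states by first visit and using (2) again,

$$\mathbb E\xi^2\le2\sum_{u\in Q}q(u)P_\rho[u]\sum_{v\in Q}q(v)p_u(v)\le2p.$$

By Cauchy–Schwarz, the runs that visit $E$ contribute at most $\sqrt{2p\cdot p/8}=p/2$ to $\mathbb E\xi$. A fixed run meets the random set $F$ with probability at least $1-e^{-c\xi}\ge c\xi-c^2\xi^2/2$. Therefore

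$$\mathbb Ef(F)\ge cp/2-c^2p\ge cp/4.$$

The lower-tail bound gives

$$\Pr[f(F)<cp/8]\le\exp(-cp/(32h))\le e^{-\ell}.$$

With probability at least $4/5-1/20=3/4$, both (4) holds and $f(F)\ge cp/8$ for every such $\pi$. Then $P_\rho[F';E]\ge cp/16$. The runs counted here have the same probability under $\pi$, and each visits a state $u$ with $\pi(u)=\rho(u)\ne\rho'(u)$. Hence $d(\pi,\rho')\ge cp/16\ge\eta/2^{16}$. ∎

*Proof (Lemma 3).* Write $R=R^\sigma_\pi$. For $x\ge0$, let $X_x=\{s:R(s)>x\}$ and $a(x)=P_\pi[X_x]$. Obtain $\sigma_x$ from $\sigma$ by fixing every non-goal state outside $X_x$ to its action under $\pi$. Let $\pi_x$ be the optimum of $\sigma_x$, and let $G(x)=V(\pi)-V(\pi_x)\ge0$. Clearly $d(\pi,\pi_x)\le a(x)$.

Consider following $\rho_\sigma$ on $X_x$ and $\pi$ elsewhere. This choice is allowed by $\sigma_x$. It satisfies Lemma 1(c) for $\sigma$ with $f=\min(R,x)$: on $X_x$ the gap is zero and $f=x$, while elsewhere $f=R$ and the inequality follows from the evaluation equation for $R$. Therefore

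$$R^\sigma_{\pi_x}\le x\quad\text{at every state}.\tag{5}$$

If $B=0$, then $a(0)=0$ by Lemma 1(b), and $\pi_0$ is the required policy. Assume $B>0$.

For $y>x$, inequality (5) shows that the regret of $\pi$ relative to $\sigma_x$ exceeds $y-x$ on $X_y$. Lemma 1(b), applied to $\sigma_x$, yields

$$G(x)\ge(y-x)\,a(y).\tag{6}$$

Start at $x_0=B/\varepsilon$, where $a(x_0)\le\varepsilon$. Stop at $x_i$ if $G(x_i)\ge Ba(x_i)^2/\varepsilon^2$. Otherwise $a(x_i)>0$, and we put

$$x_{i+1}=x_i+2Ba(x_i)/\varepsilon^2.$$

By (6), $a(x_{i+1})<a(x_i)/2$. Since $a$ takes finitely many values, the process stops. It stops at some $x\le B/\varepsilon+(2B/\varepsilon^2)(2\varepsilon)=5B/\varepsilon$. Take $\pi'=\pi_x$. ∎

*Proof (Lemma 4).* Write $\rho=\rho_\sigma$ and $\mu=\mu_\sigma$, and define $p_s$ as in the proof of Lemma 2. List the free states in topological order. Cut an initial segment of this list into consecutive blocks $X_1,\dots,X_b$, each of frontier mass in $[h,2h)$.

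Every free state $s$ has an action $a_s\ne\rho(s)$ with gap at most $w$. For $s\in X_i$, let $q(s)$ be the probability that a run of $\rho$ from $s$ visits no further state of $X_i$. Form $\rho'$ from $\rho$ by *switching* each state $s$ of each block to $a_s$, independently with probability $q(s)/2$. No run repeats a state, so we may imagine that these coins are tossed during the run.

*Cost.* From any $s\in X_i$, the probability of meeting a switched state of $X_i$ is at most

$$\sum_{u\in X_i}p_s(u)q(u)/2=1/2.$$

This bound applies afresh after each switch. So the expected number of switches met in a block is at most 1, however the block is entered.

A run visits a block only if its first free state lies in some block, which has probability at most $2hb$. By Lemma 1(a), $\mathbb E[V(\rho')-V(\rho)]\le2hb^2w$. The cost bound therefore holds with probability at least $9/10$.

*Distance.* Fix $\pi\in L$ and a block $X_i$. Say that a run *disagrees early* if it visits $D(\rho',\pi)$ at a state no later, in topological order, than the last state of $X_i$.

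We claim that a run from any $s\in X_i$ disagrees early with probability at least $1/3$, taken over both the coins and the run. Use backward induction. If $\pi(s)\ne\rho(s)$, not switching $s$ gives a disagreement, and this has probability at least $1/2$. Otherwise switching gives one, so the probability is at least

$$\frac{q(s)}2+\Big(1-\frac{q(s)}2\Big)\frac{1-q(s)}3=\frac13+\frac{q(s)^2}6.$$

For fixed coins, let $y_i$ be the probability that a run of $\rho'$ from $s_0$ has its first free state in $X_i$ and disagrees early. Then $0\le y_i\le\mu(X_i)$ and $\mathbb Ey_i\ge\mu(X_i)/3$. Hence $y_i\ge h/6$ with probability at least $1/5$.

The variable $y_i$ depends only on the coins of $X_i$, and $d(\rho',\pi)\ge y_i$. It follows that

$$\Pr[d(\rho',\pi)<h/6]\le(4/5)^b\le e^{-\ell}.$$

A union bound over $L$ and the cost bound completes the proof. ∎

*Proof (Theorem 3).* Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor [21]. Take a cubic graph on $\nu$ vertices, with independence number $a\ge\nu/4$.

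Create one state per vertex. The only action at $s_0$ is free. It goes to the goal with probability $1/2$, and otherwise to a uniformly random vertex. At a vertex, the action *stop* goes to the goal at no cost. The action *move* costs 1, and goes to the goal with probability $1/2$ and otherwise to a uniformly random neighbor. Let $L$ consist of the policy that always stops.

Let $\pi_X$ move exactly on the vertex set $X$, and let $e(X)$ be the number of edges inside $X$. Counting the first two moves of a run gives

$$d(\pi_X,L)=\frac{|X|}{2\nu},\qquad V(\pi_X)\ge\frac{|X|+e(X)/3}{2\nu},$$

with equality when $X$ is independent. For $\delta=a/(2\nu)\ge1/8$, we thus have $\mathrm{OPT}\le a/(2\nu)$.

With probability at least $1/2$, an algorithm of loss $\alpha$ returns some $\pi_X$ with $|X|\ge a/\alpha$ and $|X|+e(X)/3\le a$. Deleting one endpoint of each edge inside $X$ leaves an independent set of size at least

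$$4|X|-3a\ge(4/\alpha-3)\,a.$$

We can try every integer $a$ between $\nu/4$ and $\nu$. For $\alpha$ close enough to 1, this beats the hardness threshold in randomized polynomial time, which implies NP = RP. ∎
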